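# The Grouped Horseshoe Random Field and Its Self-Tuning Property in Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study products of Grouped Horseshoe densities over overlapping groups, and in particular the Markov random field that groups the differences at each site of a lattice. This field is improper in three or more dimensions once the side length exceeds two. On an $m\times m$ image it is proper, and its $m^2-1$ shrinkage weights have expected sum exactly $m-1$. For Gaussian noise of known level, we show that its global scale can simply be set to that level. The Cesàro-average risk is then within a constant factor of minimax over images with at most $s$ edge pixels, simultaneously for all $s\ge\max(m,6)$, provided that the bound on jump sizes is not too small. The ungrouped field with the same scale lacks this property. For posterior squared error, and again for $s\ge m$, we obtain the minimax rate after tempering and lose at most one logarithmic factor without it.

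## 1 Introduction

Horseshoe priors (Carvalho *et al.*, 2010) are often placed on differences between neighbouring parameters, so that jumps survive smoothing. Examples include Faulkner & Minin (2018), Banerjee (2021) and Uribe *et al.* (2022), each of which gives every scalar difference its own local scale. In an image, however, the horizontal and vertical differences at a pixel form a natural group. Isotropic total variation (Rudin *et al.*, 1992) penalizes them jointly, and the grouped horseshoe prior of Xu *et al.* (2016) can be used in the same way.

He & Wand (2024) obtained the Grouped Horseshoe density function explicitly. Their formula shows that its pole at the origin is logarithmic for groups of size $d=1$, but of order $d-1$ for $d\ge2$. Poles belonging to disjoint groups do not interact. In this article we ask what happens when the groups overlap, as the gradients of an image do.

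Our first task is to decide when such a prior exists. This comes down to a count. An $m\times m$ image with its mean removed has $m^2-1$ degrees of freedom, and the poles cancel $(m-1)^2$ of them. What remains, $2(m-1)$, grows like the perimeter of the image rather than its area. In three dimensions the poles cancel too much.

Our main finding is that the near-cancellation in two dimensions makes the prior adapt to sparsity on its own. Write $N=m^2$. Switching on any $s$ pixels costs at most a constant multiple of $s\log(eN/s)$ in log prior mass, even though the prior has no sparsity parameter and no hyperprior. This leads to minimax risk bounds for $s\ge m$, under Gaussian noise with known variance.

The frequentist benchmark is Fan & Guan (2018). They show that $s\log(eN/s)$ is the minimax squared error rate for signals with $s$ non-zero differences, and attain it with a penalty tuned to $s$. The closest Bayesian result that we know is the rate $s\log N$ of Banerjee (2021). It concerns a chain of independent horseshoe increments, to which other graphs are first reduced, and requires a global scale below $N^{-2}$ and polynomially bounded jumps. Unlike our results, it also covers small $s$. We are not aware of earlier minimax results over these classes for a horseshoe field on the whole lattice, or for any horseshoe prior whose global scale is held at the noise level.

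Existence is treated in Section 2 and risk in Section 3. Section 4 deals with thresholding and Section 5 concludes. All derivations are in the supplement.

### 1.1 Notation

The symbols $c$ and $C$ denote positive absolute constants that may change from line to line. The Euclidean norm is $\Vert\cdot\Vert$, the size of a set $S$ is $|S|$, and $u^{\pm}\equiv\max(\pm u,0)$. Expectation under the Bayesian model is denoted by $E$. Expectation over data generated with true parameter $\theta^0$ is denoted by $E^0$.

## 2 Density Function Existence

The $d$-variate Grouped Horseshoe density function is
$$p_d(w)=\int_0^\infty(2\pi\lambda^2)^{-d/2}\exp\Big(-\frac{\Vert w\Vert^2}{2\lambda^2}\Big)\frac{2\,d\lambda}{\pi(1+\lambda^2)},\qquad w\in\mathbb R^d .$$
Let $V$ be a Euclidean space and let $B_j:V\to\mathbb R^{d_j}$, $1\le j\le J$, be surjective linear maps whose kernels intersect only at zero. For a fixed global scale $\tau>0$, consider the prior
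$$p(\theta)\propto\prod_{j=1}^Jp_{d_j}(B_j\theta/\tau),\qquad\theta\in V. \tag{1}$$
Its auxiliary variable form is
$$p(\theta,\lambda)\propto\prod_{j=1}^J\frac{\lambda_j^{-d_j}}{1+\lambda_j^2}\exp\Big(-\frac{\Vert B_j\theta\Vert^2}{2\tau^2\lambda_j^2}\Big).$$
The *shrinkage weights* are $\gamma_j\equiv\lambda_j^2/(1+\lambda_j^2)$. They are independent given $\theta$, but overlap makes them dependent marginally.

Our principal example has pixels $x\in\{1,\ldots,m\}^2$ with $m\ge2$. Here $V$ is the space of images that sum to zero, the mean level being estimated separately. Each pixel owns the *bonds* to its right and upper neighbours, and
$$B_x\theta\equiv\big(\theta_{x+(1,0)}-\theta_x,\ \theta_{x+(0,1)}-\theta_x\big)^T,$$
with differences that leave the image omitted. The corner $(m,m)$ has no group, so $J=N-1=\dim V$. We call this case of (1) the *Grouped Horseshoe field*. It is defined in the same way on $\{1,\ldots,m\}^D$. The *ungrouped field* has instead one factor $p_1$ for each bond.

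For a set $S$ of groups, let $\operatorname{rank}(S)$ be the rank of the stacked maps $B_j$, $j\in S$, and put
$$\kappa(S)\equiv\operatorname{rank}(S)-\sum_{j\in S}(d_j-1),\qquad\kappa\equiv\kappa(\{1,\ldots,J\}).$$

**Result 1.**

*(a) The prior (1) is proper if and only if $\kappa(S)\ge1$ for every non-empty $S$. If this fails, then the posterior is improper for every continuous and strictly positive likelihood.*

*(b) The Grouped Horseshoe field with $D=2$ is proper for every $m\ge2$, and $\kappa=2(m-1)$. It is improper whenever $D\ge3$ and $m\ge3$.*

Section S.2 contains the derivation. Part (a) is an instance of power counting (Weinberg, 1960), and our argument resembles the matroid treatment in Panzer (2023). We give it in full because its quantitative form is needed later.

The criterion is easily violated. If the groups are sets of coordinates, then $\kappa(S)$ is the number of vertices minus the number of links in the graph that joins each group in $S$ to its members. Propriety therefore means that this graph has no cycle. Two groups that share two coordinates already give an improper posterior.

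From now on, all fields are two-dimensional.

## 3 Statistical Properties

We begin with two exact identities, and then turn to prior mass and risk.

### 3.1 Shrinkage Weight Conservation

For a single group, $\gamma_1$ has the $\mathrm{Beta}(\tfrac12,\tfrac12)$ distribution that gives the horseshoe its name. Result 2, derived in Section S.3, shows what survives of this under overlap.

**Result 2.** *Suppose that (1) is proper.*

*(a) For all $t>-1$,*
$$E\prod_{j=1}^J(1+t\gamma_j)^{-1}=(1+t)^{-\kappa/2}.$$
*In particular, $\sum_jE(\gamma_j)=\kappa/2$.*

*(b) If $y|\theta\sim N(\theta,\sigma^2I)$ on $V$ and $\theta^0=0$, then*
$$\sigma^{-2}E^0\Vert E(\theta|y)\Vert^2+2\sum_{j=1}^JE^0\{E(\gamma_j|y)\}=\kappa .$$

For the Grouped Horseshoe field the expected total weight is $m-1$, which is the length of one edge running across the image. The posterior mean of a flat image has risk below $2(m-1)\sigma^2$, whatever the value of $\tau$. For the ungrouped field the expected total weight is $(N-1)/2$. Dalalyan *et al.* (2018) use an integration by parts related to (b) for the Laplace prior.

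### 3.2 Multiplicity Adjustment

Result 2 leaves open the possibility that all of the weight sits near the border, with the interior frozen. The next result, derived in Section S.4, is the main step of this article.

**Result 3.** *For the Grouped Horseshoe field and every non-empty set $S$ of pixels other than $(m,m)$,*
$$E\prod_{x\in S}\gamma_x\ \ge\ \Big(\frac{|S|}{eN}\Big)^{C|S|}.$$

The form of this bound is correct for $|S|=s\ge m$. Comparing coefficients of $t^s$ in Result 2(a) shows that the left-hand side, summed over all sets of size $s$, is at most $\binom{m+s-2}{s}\le4^s$. Its average over these sets is therefore at most $(4s/J)^s$. Penalties of order $s\log(N/s)$ are usually obtained by placing a hyperprior on an inclusion probability (Scott & Berger, 2010). Here they come from the overlapping poles alone.

### 3.3 Risk Convergence Rates

Call $x$ an *edge pixel* of $\vartheta\in V$ if $B_x\vartheta\ne0$, and put
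$$s(\vartheta)\equiv\max(m,\ \text{number of edge pixels of }\vartheta).$$
Let $\Theta(s,A)$ be the set of $\vartheta\in V$ with at most $s$ edge pixels and $\max_x\Vert B_x\vartheta\Vert\le A$.

Suppose that $y_1,\ldots,y_n|\theta$ are independent $N(\theta,\sigma^2I)$ on $V$, with $\sigma$ known. As in Carvalho *et al.* (2010) and He & Wand (2024), we use the Cesàro-average risk
$$R_n\equiv\frac1nE^0\log\frac{p(y_1,\ldots,y_n|\theta^0)}{p(y_1,\ldots,y_n)} .$$
Any other sequential prediction rule is assessed by putting its joint density function in the denominator.

**Result 4.** *Let $\tau=\sigma$ and $n\ge1$.*

*(a) For the Grouped Horseshoe field and every $\theta^0\in V$, with $s=s(\theta^0)$,*
$$nR_n\le\tfrac32s\log n+Cs\log(eN/s)+3\sum_x\log\big(1+\Vert B_x\theta^0\Vert/\sigma\big).$$

*(b) Suppose that $\max(m,6)\le s<N$, $A\ge\sigma$ and $nA^2\ge\sigma^2\log(eN/s)$. Then the Grouped Horseshoe field satisfies*
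$$\sup_{\theta^0\in\Theta(s,A)}R_n\le\frac{Cs}{n}\Big\{\log\Big(\frac{eN}s\Big)+\log\Big(\frac{nA^2}{\sigma^2}\Big)\Big\}.$$
*Every sequential prediction rule satisfies the reverse inequality with $c$ in place of $C$.*

*(c) For the ungrouped field, $nR_n\ge cN$ even when $\theta^0=0$.*

Result 4 is derived in Section S.5. A single prior, which involves none of $s$, $A$ or $n$, is thus minimax up to a constant throughout the range in (b). The floor $s\ge m$ is mild for images, since one object of width comparable to the frame already has order $m$ edge pixels.

He & Wand (2024) found that grouping removes the $\log\log n$ super-efficiency term of the scalar horseshoe. Their bound at the origin also has leading coefficient $\tfrac12$ rather than $d/2$. It is this second effect, repeated at every pixel, that separates (a) from (c).

### 3.4 Posterior Squared Error

Now take a single image $y|\theta\sim N(\theta,\sigma^2I)$. For $0<\alpha\le1$, let $\Pi_\alpha$ be the posterior formed with the likelihood raised to the power $\alpha$, so that $\Pi_1$ is the ordinary posterior. Define
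$$\mathcal E_\alpha\equiv E^0\int\Vert\theta-\theta^0\Vert^2\,d\Pi_\alpha(\theta).$$
This quantity bounds the risk of the posterior mean and, by Markov's inequality, gives a contraction rate.

**Result 5.** *Consider the Grouped Horseshoe field with $0<\tau\le\sigma$. For any $\theta^0,\vartheta\in V$ put*
$$s=s(\vartheta),\quad L=\log(eN/s),\quad T=\log(e\sigma/\tau),\quad\Delta=\Vert\vartheta-\theta^0\Vert^2/\sigma^2+s(L+T).$$

*(a) For $0<\alpha<1$, we have $\mathcal E_\alpha\le C_\alpha\sigma^2\Delta$, where $C_\alpha$ depends only on $\alpha$.*

*(b) For the ordinary posterior, $\mathcal E_1\le C\sigma^2(1+L/T)\Delta$.*

The derivation is in Section S.6. There is no restriction on jump sizes, and $\theta^0$ need not be piecewise constant.

Take $\vartheta=\theta^0$ and $\tau=\sigma$. Part (a) gives the rate $\sigma^2s\log(eN/s)$, which matches the lower bound in Theorem 3.3 of Fan & Guan (2018). Part (b) gives $\sigma^2s\log^2(eN/s)$, and we do not know whether the second logarithm is necessary. If instead $\tau=\sigma N^{-a}$ for a fixed $a>0$, however small, then the ordinary posterior has rate $\sigma^2s\log N$. This is minimax for $m\le s\le N^{1-\delta}$ with $\delta>0$ fixed.

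## 4 Thresholding

With $\tau=\sigma$, the rule in Section 4 of He & Wand (2024) declares $x$ to be an edge pixel when $E(\gamma_x|y)\ge\frac12$. In their additive model simulations, where the groups are disjoint, this rule selected most of the null groups. The Grouped Horseshoe field behaves differently.

**Result 6.** *In the setting of Result 5 with $\tau=\sigma$, the ordinary posterior satisfies*
$$\sum_xE^0\{E(\gamma_x|y)\}\le C\Delta .$$
*Hence the expected number of selected pixels is at most $Cs\log(eN/s)$, where $s=s(\theta^0)$.*

Section S.7 has the derivation. The expected proportion of null pixels that are selected therefore tends to zero whenever $s(\theta^0)/N\to0$. For a flat image, Result 2(b) gives the explicit bound $2(m-1)$ on the expected number selected. These statements control false selections only, and do not assert that every edge is found.

## 5 Conclusions

When groups overlap, the order of the Grouped Horseshoe pole decides both whether the prior exists and how sparse it is. Gradients in two dimensions are the borderline case. There the prior adapts to the number of edge pixels, above the level $m$, without help from its global scale. Our analysis assumes known noise variance and direct observation of the image. Removing these assumptions, and settling the extra logarithm in Result 5(b) at $\tau=\sigma$, remain open.

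## References

Banerjee, S. (2021). Horseshoe shrinkage methods for Bayesian fusion estimation. arXiv:2102.07378.

Bhattacharya, A., Pati, D. & Yang, Y. (2019). Bayesian fractional posteriors. *Annals of Statistics*, **47**, 39–66.

Buchholz, S. (2021). Phase transitions for a class of gradient fields. *Probability Theory and Related Fields*, **179**, 969–1022.

Carvalho, C.M., Polson, N.G. & Scott, J.G. (2010). The horseshoe estimator for sparse signals. *Biometrika*, **97**, 465–480.

Dalalyan, A.S., Grappin, E. & Paris, Q. (2018). On the exponentially weighted aggregate with the Laplace prior. *Annals of Statistics*, **46**, 2452–2478.

Fan, Z. & Guan, L. (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Annals of Statistics*, **46**, 3217–3245. Theorem numbering as in arXiv:1703.01421.

Faulkner, J.R. & Minin, V.N. (2018). Locally adaptive smoothing with Markov random fields and shrinkage priors. *Bayesian Analysis*, **13**, 225–252.

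Gallager, R.G. (1968). *Information Theory and Reliable Communication*. New York: Wiley.

He, V.X. & Wand, M.P. (2024). The Grouped Horseshoe distribution and its statistical properties. arXiv:2407.11423.

Hütter, J.-C. & Rigollet, P. (2016). Optimal rates for total variation denoising. arXiv:1603.09388.

Karlin, S. & Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. *Journal of Multivariate Analysis*, **10**, 467–498.

Lyons, R. & Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.

Panzer, E. (2023). Hepp's bound for Feynman graphs and matroids. *Annales de l'Institut Henri Poincaré D*, **10**, 31–119.

Rudin, L.I., Osher, S. & Fatemi, E. (1992). Nonlinear total variation based noise removal algorithms. *Physica D*, **60**, 259–268.

Scott, J.G. & Berger, J.O. (2010). Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. *Annals of Statistics*, **38**, 2587–2619.

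Sellke, M. (2024). Localization of random surfaces with monotone potentials and an FKG-Gaussian correlation inequality. arXiv preprint.

Uribe, F., Dong, Y. & Hansen, P.C. (2022). Horseshoe priors for edge-preserving linear Bayesian inversion. arXiv:2207.09147.

Weinberg, S. (1960). High-energy behavior in quantum field theory. *Physical Review*, **118**, 838–849.

Xu, Z., Schmidt, D.F., Makalic, E., Qian, G. & Hopper, J.L. (2016). Bayesian grouped horseshoe regression with application to additive models. In *AI 2016: Advances in Artificial Intelligence*, pp. 229–240. Cham: Springer.

---

# Supplement

## S.1 Preliminaries

Dividing $\theta$, the data and $\sigma$ by $\tau$, we take $\tau=1$ throughout.

### S.1.1 Density Function Bounds

Let $r=\Vert w\Vert>0$ and define $h_d$ by $r^{d-1}p_d(w)=e^{-h_d(r)}$. The substitution $\lambda=rt$ gives
$$e^{-h_d(r)}\propto\int_0^\infty\frac{t^{-d}e^{-1/(2t^2)}}{1+r^2t^2}\,dt .$$
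So $h_d$ is increasing and $rh_d'(r)=2E(\gamma|w)$. Here $E(\gamma|w)$ is a ratio. Its denominator is the displayed integral, and its numerator is the same integral with the extra factor $r^2t^2/(1+r^2t^2)$.

Let $d\in\{1,2\}$. For $r\ge1$ both integrals are at most $Cr^{-2}$, and the range $t\in[1,2]$ shows that both are at least $cr^{-2}$. For $r\le1$ the denominator lies between $c$ and $Cr^{d-2}$. The numerator is then at least $cr^{d-1}$, from the range $t\in[1/r,2/r]$, and is at most $Cr$ if $d=2$.

With $g_d(w)\equiv(1+\Vert w\Vert)^{-d-1}$, it follows that
$$c\,g_d\le p_d\le Cg_d(1+p_d),\qquad g_d(w+w')\ge g_d(w)g_d(w'), \tag{S.1}$$
$$rh_d'(r)\ge c\min(r,1),\qquad rh_2'(r)\le C\min(r,1). \tag{S.2}$$
We write $p_x$, $g_x$ and $h_x$ for these functions with $d=d_x$.

### S.1.2 Lattice Spectrum

Let $b_e^T\theta$ be the difference along bond $e$. There are at most $2J$ bonds. The Laplacian $Q_0\equiv\sum_eb_eb_e^T$ on $V$ has eigenvalues
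$$4\sin^2\Big(\frac{\pi k_1}{2m}\Big)+4\sin^2\Big(\frac{\pi k_2}{2m}\Big)\ \ge\ \frac{4(k_1^2+k_2^2)}{N},\qquad0\le k_1,k_2<m,\quad(k_1,k_2)\ne(0,0).$$
The corresponding unit eigenvectors are $\cos\{\pi k_1(x_1-\frac12)/m\}\cos\{\pi k_2(x_2-\frac12)/m\}$ times a constant not exceeding $2/m$. At most $3R$ index pairs have $k_1^2+k_2^2\le R$. Listing the eigenpairs in increasing order as $(\mu_k,\phi_k)$, we therefore have
$$k/N\le\mu_k\le8,\qquad(b_e^T\phi_k)^2\le4\mu_k/N. \tag{S.3}$$
Estimates of this kind are used by Hütter & Rigollet (2016). With $\beta_e\equiv Q_0^{-1}b_e$, every $\zeta\in V$ satisfies
$$\zeta=\sum_e(b_e^T\zeta)\beta_e. \tag{S.4}$$

## S.2 Derivation of Result 1

### S.2.1 Part (a)

Put $u_j=\log\lambda_j$ and $Q=Q(u)\equiv\sum_je^{-2u_j}B_j^TB_j$. Then $\theta|u\sim N(0,Q^{-1})$, and integrating out $\theta$ leaves a multiple of
$$f(u)\equiv\det Q(u)^{-1/2}\prod_j\frac{e^{(1-d_j)u_j}}{1+e^{2u_j}} .$$
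By the Cauchy–Binet formula,
$$\det Q(u)=\sum_{\mathcal T}a_{\mathcal T}\exp\Big\{-2\sum_jn_j(\mathcal T)u_j\Big\},\qquad a_{\mathcal T}>0 .$$
The sum is over sets $\mathcal T$ of rows of the $B_j$ that form a basis, and $n_j(\mathcal T)$ is the number of rows taken from $B_j$. Hence $\det Q^{-1/2}$ lies within fixed positive factors of $\exp\{\min_{\mathcal T}\sum_jn_j(\mathcal T)u_j\}$.

Let $S_t\equiv\{j:u_j\le t\}$. Every basis has $\sum_{j\in S_t}n_j(\mathcal T)\le\operatorname{rank}(S_t)$. The basis built greedily in order of increasing $u_j$ attains equality for all $t$. Therefore
$$\min_{\mathcal T}\sum_j\{n_j(\mathcal T)-d_j+1\}u_j=\int_0^\infty\{\kappa-\kappa(S_t)\}\,dt-\int_{-\infty}^0\kappa(S_t)\,dt. \tag{S.5}$$
Adding one group to $S$ raises $\kappa(S)$ by at most one, so the first integral is at most $\sum_ju_j^+$. This gives
$$f(u)\le\big(\min_{\mathcal T}a_{\mathcal T}\big)^{-1/2}\exp\Big\{-\sum_ju_j^+-\int_{-\infty}^0\kappa(S_t)\,dt\Big\}. \tag{S.6}$$
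If $\kappa(S)\ge1$ for all non-empty $S$, then the integral in (S.6) is at least $\max_ju_j^-$, and $f$ is integrable.

Suppose instead that $\kappa(S)\le0$ for some non-empty $S$, and let $1_S$ be its indicator vector. By (S.5), $f$ is bounded away from zero on the ray $\{-t1_S:t\ge0\}$. Since $\log f$ is Lipschitz, the same holds on the sum of this ray and $[-1,0]^J$, which has infinite volume. On that set $Q(u)\succeq Q(0)$, so $\theta|u$ lies in a fixed ball with probability at least $\frac12$. A continuous positive likelihood is bounded below on this ball. Hence both the prior and the posterior have infinite mass.

### S.2.2 Part (b)

Let $D=2$. A *run* of $S$ is a maximal set of horizontally consecutive pixels of $S$. We claim that
$$\kappa(S)\ge\text{number of runs of }S. \tag{S.7}$$
The horizontal bonds owned by $S$ form vertex-disjoint paths, one for each run, where a path may be a single vertex. Add one vertical bond for each run below the top row. No cycle is created, because its lowest row would contain a path with two upward bonds.

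The chosen bonds form a forest, so their differences are linearly independent. The number of horizontal ones is $\sum_{x\in S}(d_x-1)$ plus the number of top-row pixels in $S$. This proves (S.7), and hence propriety.

For general $D$, both $\dim V$ and $J$ equal $m^D-1$, and there are $Dm^{D-1}(m-1)$ bonds. Thus
$$\kappa=2(m^D-1)-Dm^{D-1}(m-1).$$
This equals $2(m-1)$ if $D=2$, and is at most $-2$ if $D\ge3$ and $m\ge3$.

## S.3 Derivation of Result 2

Adding $a$ to every $u_j$ multiplies $f(u)\prod_j(1+e^{2u_j})$ by $e^{\kappa a}$. This change of variables in $\int f$ gives
$$E\prod_j\frac{1+\lambda_j^2}{1+e^{2a}\lambda_j^2}=e^{-\kappa a},$$
which is (a) with $t=e^{2a}-1$. Differentiating at $t=0$ gives the expected sum.

For (b), substitute $(e^a\theta,e^a\lambda)$ for $(\theta,\lambda)$ in the integral that defines $p(y)$, and differentiate at $a=0$. This is justified by dominated convergence and yields
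$$\kappa-2\sum_jE(\gamma_j|y)+\sigma^{-2}E\{\theta^T(y-\theta)|y\}=0 .$$
Let $\hat\theta=E(\theta|y)$. Its divergence in $y$ is $\sigma^{-2}\operatorname{tr}\operatorname{Cov}(\theta|y)$. Under any proper prior, posterior moments grow at most polynomially in $y$. Stein's identity therefore gives $E^0(y^T\hat\theta)=E^0\operatorname{tr}\operatorname{Cov}(\theta|y)$. It follows that $E^0E\{\theta^T(y-\theta)|y\}=-E^0\Vert\hat\theta\Vert^2$, as required.

## S.4 Derivation of Result 3

On the lattice the bases $\mathcal T$ are the spanning trees, and the $a_{\mathcal T}$ are all equal by the matrix-tree theorem. We rescale $f$ so that they equal one. Put
$$U\equiv\sum_xu_x,\qquad\Gamma_S\equiv\prod_{x\in S}\gamma_x .$$
Let $E_S$ denote expectation under the density proportional to $f\Gamma_S$. For $0<\varepsilon<1$, let $E_\varepsilon$ denote expectation under the density proportional to $fe^{\varepsilon U}$, which is integrable by (S.6).

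We first prove a bound under the tilt $e^{\varepsilon U}$. We then show that the tilt is cheap to remove once a sparse regular set of pixels has been switched on. Finally, we switch that set on one scale at a time.

### S.4.1 The Tilted Field

Direct differentiation gives
$$\frac{\partial\log f}{\partial u_x}=\sum_{e\text{ owned by }x}\nu_e-(d_x-1)-2\gamma_x,\qquad\nu_e\equiv e^{-2u_x}b_e^TQ^{-1}b_e . \tag{S.8}$$
Regard each bond owned by $x$ as having conductance $e^{-2u_x}$. Then $\nu_e$ is conductance times effective resistance, so $0\le\nu_e\le1$ and $\sum_e\nu_e=J$. By Rayleigh's monotonicity principle, enlarging the network cannot increase $\nu_e$ (Lyons & Peres, 2016, Chapter 2).

For $x\ne x'$,
$$\frac{\partial^2\log f}{\partial u_x\partial u_{x'}}=2e^{-2u_x-2u_{x'}}\sum_{e\text{ owned by }x}\ \sum_{e'\text{ owned by }x'}(b_e^TQ^{-1}b_{e'})^2\ge0 .$$
If a positive density has non-negative mixed logarithmic derivatives, then any two coordinatewise increasing functions are non-negatively correlated under it. This is the FKG inequality (Karlin & Rinott, 1980), and it applies to $E_\varepsilon$. Buchholz (2021) and Sellke (2024) use the same property of $\det Q^{-1/2}$ for random surfaces.

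**Lemma 1.** *For every $m\ge2$, $0<\varepsilon<1$ and pixel $x\ne(m,m)$, we have $E_\varepsilon(\gamma_x)\ge\varepsilon/2$.*

*Proof.* Let $E'_\varepsilon$ refer to the tilted field on a larger lattice of side $m'$. The logarithmic derivatives of its density are bounded, so they have mean zero. Summing (S.8) over its pixels gives
$$2\sum_{x'}E'_\varepsilon(\gamma_{x'})=2(m'-1)+\varepsilon(m'^2-1). \tag{S.9}$$

Translate the small lattice into $\{1,\ldots,m'-1\}^2$, and let $x'$ be the image of $x$. In the large field, condition on all log scales except the $J$ that correspond to groups of the small lattice. Now compare (S.8) for the two lattices. Each bond of the small lattice has a value of $\nu_e$ that is no greater in the large one. A pixel with $d_x=1$ gains a second bond, which changes its derivative by $\nu_e-1\le0$.

Hence the conditional density is $fe^{\varepsilon U}$ times a coordinatewise decreasing function. The FKG inequality gives $E'_\varepsilon(\gamma_{x'})\le E_\varepsilon(\gamma_x)$. There are $(m'-m)^2$ translations, and at most $2mm'$ other pixels. So (S.9) implies
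$$\varepsilon(m'^2-1)/2\le(m'-m)^2E_\varepsilon(\gamma_x)+2mm' .$$
Divide by $m'^2$ and let $m'\to\infty$. $\square$

### S.4.2 Removal of the Tilt

Number the pixels other than $(m,m)$ row by row from $1$ to $J$. For an integer $\ell\ge1$, let $G=G_\ell$ consist of those whose number is a multiple of $\ell$. A run of length $k$ contains at least $\lfloor k/\ell\rfloor$ of them. By (S.7), every $S$ therefore satisfies
$$\kappa(S)+|S\cap G|\ge|S|/\ell .$$
Combining this with (S.6) and $\gamma_x\le e^{-u_x^-}$ gives
$$f(u)\Gamma_G\le\exp\Big(-\sum_x|u_x|/\ell\Big).$$
There are at most $4^J$ spanning trees, so on $[0,1]^J$ we have $f\Gamma_G\ge\{4e(1+e^2)\}^{-J}\ge100^{-J}$. Hence $E_G\exp\{\sum_x|u_x|/(2\ell)\}\le(400\ell)^J$. By Jensen's inequality,
$$E_G(e^{tU})\le(400\ell)^{2\ell|t|J}\qquad\text{for }|t|\le1/(2\ell).$$
Choose $\varepsilon=1/(4\ell^3)$. Then
$$E_G(e^{2\varepsilon U})\le(400\ell)^{J/\ell^2},\qquad E_G(e^{\varepsilon U})\ge\frac1{E_G(e^{-\varepsilon U})}\ge(400\ell)^{-J/(2\ell^2)}.$$

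For any $S$, Lemma 1 and the FKG inequality give $E_\varepsilon(\Gamma_{S\setminus G}\Gamma_G)\ge(\varepsilon/2)^{|S|}E_\varepsilon(\Gamma_G)$. Equivalently,
$$E_G(\Gamma_{S\setminus G}\,e^{\varepsilon U})\ge(\varepsilon/2)^{|S|}E_G(e^{\varepsilon U}).$$
Apply the Cauchy–Schwarz inequality on the left and use $\Gamma_{S\setminus G}^2\le\Gamma_{S\setminus G}$. The outcome is
$$\frac{E(\Gamma_{S\cup G})}{E(\Gamma_G)}=E_G(\Gamma_{S\setminus G})\ge(8\ell^3)^{-2|S|}(400\ell)^{-2J/\ell^2}\ge\exp\{-C(|S|+N/\ell)\log(2\ell)\}. \tag{S.10}$$

### S.4.3 Summation over Scales

We have $G_{2\ell}\subseteq G_\ell$ and $|G_\ell|\le N/\ell$. Applying (S.10) with $S=G_\ell$ and $G=G_{2\ell}$ gives
$$\log E(\Gamma_{G_\ell})\ge\log E(\Gamma_{G_{2\ell}})-C(N/\ell)\log(2\ell).$$
The set $G_{2^k\ell}$ is empty for large $k$, and $\sum_{k\ge0}2^{-k}\log(2^{k+1}\ell)\le C\log(2\ell)$. Iteration therefore gives
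$$\log E(\Gamma_{G_\ell})\ge-C(N/\ell)\log(2\ell).$$
Finally, take $\ell=\lceil N/|S|\rceil$ in (S.10) and use $\Gamma_S\ge\Gamma_{S\cup G_\ell}$. This proves Result 3.

## S.5 Derivation of Result 4

For $\vartheta\in V$ and $v>0$ define
$$M_v(\vartheta)\equiv E\exp\Big(-\frac{\Vert\theta-\vartheta\Vert^2}{2v}\Big),\qquad H(\vartheta)\equiv\prod_xg_x(B_x\vartheta).$$

**Lemma 2.** *Let $S$ be the set of edge pixels of $\vartheta$, and put $s=s(\vartheta)$ and $L=\log(eN/s)$. For the Grouped Horseshoe field and all $v>0$,*
$$\min(v,1)^{3s/2}e^{-CsL}\ \le\ \frac{M_v(\vartheta)}{H(\vartheta)}\ \le\ \{C\max(v,1)^3\}^s .$$

The same factor $H(\vartheta)$ appears in both bounds, which is why jump sizes do not enter Result 5. We prove the lemma in the next two subsections. Since $M_v$ increases with $v$, it suffices to take $v\le1$ for the lower bound and $v\ge1$ for the upper bound.

### S.5.1 The Lower Bound

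Substitute $\theta=\vartheta+\sqrt v\,\zeta$. For $x\notin S$, monotonicity of $h_x$ gives
$$p_x(B_x\theta)\ge v^{-(d_x-1)/2}p_x(B_x\zeta).$$
For $x\in S$, (S.1) gives $p_x(B_x\theta)\ge c\,g_x(B_x\vartheta)g_x(B_x\zeta)$.

For $d\le2$, the function $p_d(w)E(\gamma|w)$ is bounded, since $\int_0^\infty\lambda^{2-d}(1+\lambda^2)^{-2}d\lambda<\infty$. It is also at most $p_d(w)\le Cg_d(w)$ for $\Vert w\Vert\ge1$. Hence $g_d(w)\ge c\,p_d(w)E(\gamma|w)$ for all $w\ne0$.

Including the Jacobian, the total power of $v$ is at most $(\kappa+|S|)/2\le3s/2$. Thus
$$M_v(\vartheta)\ge c^sv^{3s/2}H(\vartheta)\,E\big(\Gamma_Se^{-\Vert\theta\Vert^2/2}\big).$$
Integrating over $\theta$ given $u$, and then using Jensen's inequality,
$$E\big(\Gamma_Se^{-\Vert\theta\Vert^2/2}\big)\ge E(\Gamma_S)\exp\{-\tfrac12E_S\log\det(I+Q^{-1})\}.$$
Result 3 gives $E(\Gamma_S)\ge e^{-CsL}$. It remains to prove that
$$E_S\log\det(I+Q^{-1})\le CsL. \tag{S.11}$$

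*The scales.* Add $2(1-\gamma_x)$ to (S.8) for $x\in S$ to obtain the logarithmic derivatives of $f\Gamma_S$. These have mean zero, so
$$2\sum_xE_S(\gamma_x)\le\kappa+2|S|\le4s .$$
When $u_x\ge1$, the derivative in $u_x$ is at most $3-4\gamma_x\le-\frac12$. Integration by parts then gives
$$E_S(u_x-1)^+\le2P_S(u_x>1)\le3E_S(\gamma_x),$$
where $P_S$ is the probability corresponding to $E_S$. Since $\log(1+\lambda_x^2)\le3\gamma_x+2(u_x-1)^+$, we obtain
$$\sum_xE_S\log(1+\lambda_x^2)\le18s. \tag{S.12}$$

*The determinant.* Let $\lambda_e$ be the scale of the pixel that owns $e$. From (S.4) and the Cauchy–Schwarz inequality,
$$(a^T\zeta)^2\le(\zeta^TQ\zeta)\sum_e\lambda_e^2(a^T\beta_e)^2\qquad\text{for all }a,\zeta\in V.$$
Therefore $Q^{-1}\preceq\sum_e\lambda_e^2\beta_e\beta_e^T$. Put $K=I+(s/N)Q_0^{-1}$. By (S.3),
$$\log\det K\le\sum_{k=1}^J\log\Big(1+\frac sk\Big)=\log\binom{J+s}{s}\le2sL,\qquad\beta_e^TK^{-1}\beta_e\le\sum_{k=1}^J\frac4{k+s}\le4L .$$
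Since $I\preceq K$, the determinant lemma and Hadamard's inequality give
$$\log\det(I+Q^{-1})\le\log\det K+\sum_e\log(1+4L\lambda_e^2)\le2sL+8L\sum_x\log(1+\lambda_x^2).$$
Together with (S.12), this proves (S.11).

### S.5.2 The Upper Bound

For $v\ge1$ and $d\le2$ we have $g_d(w)\ge cv^{-3/2}e^{-\Vert w\Vert^2/(32v)}$. Also, $\sum_x\Vert B_x\zeta\Vert^2\le8\Vert\zeta\Vert^2$. So for every $S'\subseteq S$,
$$\prod_{x\in S'}g_x(B_x\zeta)\ge(cv^{-3/2})^se^{-\Vert\zeta\Vert^2/(4v)}. \tag{S.13}$$
For $x\in S$, (S.1) gives
$$p_x(B_x\theta)\le C\,\frac{g_x(B_x\vartheta)}{g_x(B_x(\theta-\vartheta))}\,\{1+p_x(B_x\theta)\}.$$
Let $Z=\int\prod_xp_x(B_x\theta)\,d\theta$. Expanding the product over $S$ and using (S.13),
$$\frac{M_v(\vartheta)}{H(\vartheta)}\le\frac{(Cv^{3/2})^s}{Z}\sum_{S'\subseteq S}\int e^{-\Vert\theta-\vartheta\Vert^2/(4v)}\prod_{x\notin S'}p_x(B_x\theta)\,d\theta .$$
Each remaining product is a mixture of functions $\exp(-\theta^TQ'\theta/2)$ with $Q'\succeq0$. For each of these, the Gaussian integral is largest at $\vartheta=0$. After replacing $\vartheta$ by zero, (S.13) and $g_x\le Cp_x$ restore the missing factors and bound each integral by $(Cv^{3/2})^sZ$. There are at most $2^s$ terms, which completes the proof of Lemma 2.

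### S.5.3 Parts (a) and (b)

Here $\sigma=1$. The logarithm of $p(y_1,\ldots,y_n)/p(y_1,\ldots,y_n|\theta^0)$ is a convex function of the noise. At zero noise it equals $\log M_{1/n}(\theta^0)$. Jensen's inequality gives $nR_n\le-\log M_{1/n}(\theta^0)$, and Lemma 2 yields (a). The upper bound in (b) follows because $s\log(eN/s)$ increases with $s$ on $[1,N]$.

For the lower bound, put $L=\log(eN/s)$ and $\rho=nA^2\ge L$. The lattice contains at least $N/3$ disjoint pairs of adjacent pixels. Attach to each pair the unit vector in $V$ with entries $(1,-1)/\sqrt2$ on that pair. Form $k=\lfloor s/6\rfloor$ blocks, each of $b=\lfloor N/(3k)\rfloor\ge\max(2,N/s)$ pairs.

Fix an integer $1\le q\le\sqrt\rho$. Independently in each block, choose one pair uniformly and give it a coefficient drawn uniformly from $\{iA/(2q):1\le i\le q\}$. Each pixel value enters at most three groups, so the resulting image $\vartheta$ lies in $\Theta(s,A)$.

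For any prediction rule, the average of $nR_n$ over $\vartheta$ is at least the mutual information between $\vartheta$ and the data. By the cut-off rate bound (Gallager, 1968, Chapter 5), this information is at least minus the logarithm of the mean Hellinger affinity between two independent draws $\vartheta,\vartheta'$. That affinity is $\exp(-n\Vert\vartheta-\vartheta'\Vert^2/8)$. Distinct choices within a block are at least $A/(2q)$ apart, so
$$\sup_{\Theta(s,A)}nR_n\ge-k\log\Big[1-\Big(1-\frac1{bq}\Big)\big(1-e^{-\rho/(32q^2)}\big)\Big]\ge ck\min\{\log(bq),\rho/q^2\}.$$
The last step uses $-\log(2t-t^2)\ge c\log(1/t)$ for $0<t\le e^{-1/32}$, with $t$ the larger of $1/(bq)$ and $e^{-\rho/(32q^2)}$.

The choice $q=1$ gives the lower bound $csL$. The choice $q=\lfloor\rho^{1/4}\rfloor$ gives $cs\log\rho$. Averaging the two proves (b).

### S.5.4 Part (c)

The ungrouped field is proper by Result 1(a). The ratio $p_1(2w)/p_1(w)$ is at least $\frac14$ by Section S.1.1. It tends to one as $w\to0$, because the pole is logarithmic. Hence it is at least $2^{-1/4}e^{-Cw^2}$. Rescaling $\theta$ by two gives
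$$1=2^JE\prod_e\frac{p_1(2b_e^T\theta)}{p_1(b_e^T\theta)}\ge2^{J/2}E\,e^{-8C\Vert\theta\Vert^2}.$$
By Jensen's inequality, $E\,e^{-t\Vert\theta\Vert^2}\le e^{-ctJ}$ for $0\le t\le1$.

For any function $F$ of the data, Jensen's inequality also gives $nR_n\ge E^0(F)-\log E(e^F)$. Take $F=-a\Vert y_1\Vert^2/2$ with $0<a\le1$. Then
$$nR_n\ge-\frac J2\{a-\log(1+a)\}-\log E\exp\Big\{-\frac{a\Vert\theta\Vert^2}{2(1+a)}\Big\}\ge\frac{J(ca-a^2)}4 .$$
A small fixed $a$ proves (c).

## S.6 Derivation of Result 5

Now $\sigma\ge1$ and $T=\log(e\sigma)$. Write
$$y=\theta^0+\sigma z,\qquad\xi=(\theta-\theta^0)/\sigma,\qquad a=\Vert\vartheta-\theta^0\Vert/\sigma .$$
In this section an unconditional $E$ integrates over the prior with $z$ held fixed. For any function $F$, Jensen's inequality gives
$$\int F\,d\Pi_\alpha\le\log E\,e^{F+\alpha(z^T\xi-\Vert\xi\Vert^2/2)}-\log E\,e^{\alpha(z^T\xi-\Vert\xi\Vert^2/2)} .$$
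The last logarithm is convex in $z$, so its mean is at least
$$\log M_{\sigma^2}(\theta^0)\ge\log M_{\sigma^2/2}(\vartheta)-a^2\ge\log H(\vartheta)-C\Delta,$$
by Lemma 2. Applying Jensen's inequality to the first logarithm as well, we obtain
$$E^0\int F\,d\Pi_\alpha\le\log\frac{E^0E\,e^{F+\alpha(z^T\xi-\Vert\xi\Vert^2/2)}}{H(\vartheta)}+C\Delta. \tag{S.14}$$

Next, $\Vert\xi\Vert^2\ge\Vert\theta-\vartheta\Vert^2/(2\sigma^2)-a^2$. For $0<\eta\le1$, the upper bound in Lemma 2 therefore gives
$$E\,e^{-\eta\Vert\xi\Vert^2}\le e^{a^2}M_{\sigma^2/\eta}(\vartheta)\le H(\vartheta)\,\eta^{-3s}e^{C\Delta}. \tag{S.15}$$

### S.6.1 The $\alpha<1$ Case

This is the usual argument for tempered posteriors (e.g. Bhattacharya *et al.*, 2019), with (S.15) used to cancel $H(\vartheta)$. Take $\eta=\alpha(1-\alpha)/4$ and $F=\eta\Vert\xi\Vert^2$. The numerator in (S.14) is then $E\,e^{-\eta\Vert\xi\Vert^2}$, and (a) follows from (S.15).

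### S.6.2 A Bound on the Noise

**Lemma 3.** *There is a random variable $\Xi=\Xi(z)$ with $E^0(\Xi)\le16s$ such that, for all $\zeta\in V$,*
$$z^T\zeta\le\tfrac18\Vert\zeta\Vert^2+\Xi+9L\sum_e\min(|b_e^T\zeta|,1).$$

*Proof.* Let $V_0$ be the span of $\phi_1,\ldots,\phi_s$, and let $\tilde\beta_e$ be the component of $\beta_e$ orthogonal to $V_0$. By (S.3),
$$\Vert\tilde\beta_e\Vert^2\le\sum_{s<k\le J}4/k\le4L .$$
For a set $\mathcal A$ of bonds, let $P_{\mathcal A}$ be the orthogonal projection onto the span of $V_0$ and $\{\tilde\beta_e:e\in\mathcal A\}$. Define
$$\Xi\equiv\max_{\mathcal A}\big(2\Vert P_{\mathcal A}z\Vert^2-8L|\mathcal A|\big).$$
Bounding the maximum by a sum,
$$E^0(e^{\Xi/8})\le2^{s/2}(1+\sqrt2e^{-L})^{2N}\le e^{2s},$$
so $E^0(\Xi)\le16s$.

We now use Maurey's random sparsification device. Include each bond in $\mathcal A$ independently with probability $q_e=\min(|b_e^T\zeta|,1)$, and put
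$$\zeta'=P_\emptyset\zeta+\sum_{e\in\mathcal A}(b_e^T\zeta/q_e)\tilde\beta_e .$$
By (S.4), $\zeta'$ has mean $\zeta$. The mean of $\Vert\zeta'\Vert^2$ is at most $\Vert\zeta\Vert^2+4L\sum_eq_e$. For every $\mathcal A$,
$$z^T\zeta'\le\tfrac18\Vert\zeta'\Vert^2+2\Vert P_{\mathcal A}z\Vert^2\le\tfrac18\Vert\zeta'\Vert^2+\Xi+8L|\mathcal A| .$$
Averaging over $\mathcal A$ proves the lemma. $\square$

### S.6.3 The $\alpha=1$ Case

Write $\bar E(\cdot)=E^0E(\cdot|y)$. As in Section S.3, $\bar E\Vert\xi\Vert^2$ is finite. Taking $F=\frac14\Vert\xi\Vert^2-z^T\xi$ in (S.14), and using (S.15), gives
$$\tfrac14\bar E\Vert\xi\Vert^2\le\bar E(z^T\xi)+C\Delta .$$
Define $\Psi\equiv\sum_x\min(\Vert B_x\theta\Vert/\sigma,1)$, and apply Lemma 3 to $\zeta=(\theta-\vartheta)/\sigma$. We have $\bar E(z^T\xi)=\bar E(z^T\zeta)$ and $\Vert\zeta\Vert^2\le\frac32\Vert\xi\Vert^2+3a^2$. Also, the sum over bonds in Lemma 3 is at most $2\Psi+2s$. Therefore
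$$\tfrac1{16}\bar E\Vert\xi\Vert^2\le18L\,\bar E(\Psi)+C\Delta. \tag{S.16}$$

To bound $\Psi$, put $\omega=e\sigma$ and
$$\Phi\equiv\sum_x\big\{h_x(\Vert B_x\theta\Vert)-h_x(\Vert B_x\theta\Vert/\omega)\big\}.$$
Integrating (S.2) shows that $\Phi\ge cT\Psi$. By the definition of $h_x$,
$$e^{\Phi}p(\theta)=\omega^\kappa\,\omega^{-J}p(\theta/\omega),$$
which is $\omega^\kappa$ times the prior density function of $\omega\theta$. Arguing as for (S.15), and using $H(\vartheta/\omega)\le\omega^{3s}H(\vartheta)$,
$$E\,e^{\Phi-\eta\Vert\xi\Vert^2}\le\omega^\kappa e^{a^2}M_{1/\eta}(\vartheta/\omega)\le H(\vartheta)\,\eta^{-3s}e^{C\Delta}.$$
Taking $F=\Phi-\eta\Vert\xi\Vert^2$ in (S.14) now gives
$$cT\,\bar E(\Psi)\le\eta\,\bar E\Vert\xi\Vert^2+C\Delta+3s\log(1/\eta). \tag{S.17}$$

Choose $\eta=c_0/L$, where $c_0$ is a small absolute constant. Then $s\log(1/\eta)\le C\Delta$. Substitute (S.17) into (S.16). Since $T\ge1$, the coefficient of $\bar E\Vert\xi\Vert^2$ on the right is at most $\frac1{32}$ when $c_0$ is small enough. Hence $\bar E\Vert\xi\Vert^2\le C(1+L/T)\Delta$, which is (b).

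## S.7 Derivation of Result 6

Here $\sigma=T=1$. Inserting Result 5(b) into (S.17), with $\eta=c_0/L$, gives $\bar E(\Psi)\le C\Delta$.

Given $\theta$, the scales are independent of $y$. If $d_x=2$, then (S.2) shows that $E(\gamma_x|\theta)\le C\min(\Vert B_x\theta\Vert,1)$. Only $2(m-1)\le2s$ pixels have $d_x=1$. Therefore
$$\sum_x\bar E(\gamma_x)\le C\bar E(\Psi)+2s\le C\Delta .$$
The number of selected pixels is at most $2\sum_xE(\gamma_x|y)$. Taking $\vartheta=\theta^0$ gives the final statement.
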